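# How Far CSPs Can Be Compressed, and Their Arity Reduced, in Differential Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential ratio of a solution locates its value between the worst and the best values of the instance. We ask how many bits about an $n$-variable instance of an optimization CSP a randomized polynomial time algorithm must send to an all-powerful oracle in order to reach a constant ratio. To every finite rational-valued constraint language $\Gamma$ we attach two computable integers $d\ge\delta$, with $\delta$ even. Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. If $d\ge2$, the exponent of $n$ is exactly $d$ for all constant ratios below 1 and close enough to 1. If $\delta\ge4$, it lies between $\delta-1$ and $\delta$ for all small enough constant ratios. We deduce that, for $h,p\ge2$, CSP($\Gamma$) reduces to $h$ CSP-$p$ with a constant loss, constantly many calls and linearly many variables if and only if $\delta\le h$. In particular, $k$ CSP-$q$ reduces in this way to $h$ CSP-$p$ if and only if $\lfloor k/2\rfloor\le\lfloor h/2\rfloor$.

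**Keywords:** Differential approximation · Optimization constraint satisfaction problems · Compression · Approximation preserving reductions

## 1 Introduction

### 1.1 Optimization CSPs over a Constraint Language

Write $[q]=\{1,\dots,q\}$. A *language* is a finite set $\Gamma$ of rational-valued functions on $[q]$, each of arity at most $k$. An instance $I$ of CSP($\Gamma$) asks to maximize over $[q]^n$ a function
$$v(I,x)=\sum_i w_iP_i(x_{J_i}),$$
where $P_i\in\Gamma$, $J_i$ is a tuple of distinct indices, and $w_i>0$ is rational. Minimization and repeated indices are covered by changing $\Gamma$. Additive constants in the objective play no role. The language of all predicates of arity at most $k$ gives $k$ CSP-$q$.

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the largest and smallest values of $v(I,\cdot)$, and let $\mathrm{diam}(I)$ be their difference. A solution $x$ is *$\rho$-approximate* if
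$$v(I,x)\ge \mathrm{wor}(I)+\rho\,\mathrm{diam}(I).$$

### 1.2 Their Reducibility and Their Compressibility

Nesterov [15] obtained a constant differential ratio for 2 CSP-2; see [9] for satisfiability problems. Culus and Toulouse [5] extended this result by reductions. They reduce $k$ CSP-$q$ to $k$ CSP-$p$ when $q>p\ge k$, and 3 CSP-2 to 2 CSP-2. Both reductions have the following form.

**Definition 1.** A *linear D-reduction* from $\Pi$ to $\Pi'$, with constant *expansion* $\gamma>0$, is a polynomial time algorithm for $\Pi$ that asks for solutions of $O(1)$ instances of $\Pi'$, each with $O(n)$ variables. It returns a $\gamma\rho$-approximate solution whenever the answers are $\rho$-approximate.

How far can such reductions go? Lowering the arity shortens the description of an instance, so this is a question about compression. We use the communication model of Dell and van Melkebeek [7], which also covers lossy kernels [14].

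**Definition 2.** A *$\rho$-protocol* is a randomized polynomial time algorithm that returns a $\rho$-approximate solution with probability at least $2/3$. It may send messages to an oracle, whose replies are an arbitrary function of the messages sent so far. Its *cost* is the number of bits it sends. We denote by $e(\Gamma,\rho)$ the infimum of the $c\ge0$ such that CSP($\Gamma$) has a $\rho$-protocol of cost $O(n^c)$.

Two neighbouring questions are understood. For the standard ratio and nonnegative constraints, a sample of $O(n)$ constraints suffices, whatever the arity. For exact optimization of an NP-hard Boolean Max CSP with polynomial weights, Jansen and Włodarczyk [13] show that the compression exponent is the degree of the language, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

Neither result settles the differential case. The diameter can be much smaller than the total weight, which defeats sampling. The exact lower bounds provide no gap proportional to the diameter.

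### 1.3 Outline

Section 2 defines two computable integers, the *cancellable degree* $d(\Gamma)$ and the *reduced degree* $\delta(\Gamma)\le d(\Gamma)$. The latter is always even. Table 1 gives examples. The upper bounds in the next two theorems are proved in Section 2, and the lower bounds in Section 3.

**Theorem 1.** *For every $\rho<1$, we have $e(\Gamma,\rho)\le\max\{1,d(\Gamma)\}$. If $d(\Gamma)\ge2$ and $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, there is $\rho_1<1$ such that $e(\Gamma,\rho)=d(\Gamma)$ for all $\rho\in[\rho_1,1)$.*

Thus, for $k$ CSP-$q$, a large constant ratio already requires essentially as many bits as listing all the coefficients of the objective.

**Theorem 2.** *There is $\rho_0=\rho_0(\Gamma)>0$ such that $e(\Gamma,\rho_0)\le\delta(\Gamma)$, and no oracle is needed for this ratio if $\delta(\Gamma)\le2$. If $\delta(\Gamma)\ge4$ and $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then $e(\Gamma,\rho)\ge\delta(\Gamma)-1$ for every $\rho>0$.*

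These two bounds differ by one. Since $\delta$ is even, they still determine to which arities a language can be reduced.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $h,p\ge2$. Then CSP($\Gamma$) has a linear D-reduction to $h$ CSP-$p$ if and only if $\delta(\Gamma)\le h$. In particular, for $k,q\ge2$, $k$ CSP-$q$ has one if and only if $\lfloor k/2\rfloor\le\lfloor h/2\rfloor$.*

**Table 1.** The two degrees of some languages.

| Language | $d$ | $\delta$ |
|---|---|---|
| $k$ CSP-$q$, or Max E$k$-Sat | $k$ | $2\lfloor k/2\rfloor$ |
| $x_1+\dots+x_k\equiv b \pmod q$ for all $b$, with $k$ and $q$ even | $k$ | $k$ |
| the same, with $k$ or $q$ odd | $k$ | $0$ |
| Max Cut | $0$ | $0$ |

The main work lies in two constructions. They pack about $n^{d}$ and $n^{\delta-1}$ NP-hard instances, respectively, into one objective on $n$ variables. The contributions of the negative instances cancel up to a bounded error, so that a single positive instance moves the optimum by a constant fraction of the diameter.

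## 2 Reducing the Arity of a CSP Instance

Identify $a\in[q]$ with the unit row vector $e_a\in\mathbb R^q$. Let $\Delta$ be the set of probability vectors, and $U$ the space of vectors whose coordinates sum to zero. We extend constraints and objectives multilinearly. Then $v(I;\mu_1,\dots,\mu_n)$ is the expected value when the $x_j$ are independent with laws $\mu_j$. The method of conditional expectations finds a solution with at least this value.

The *degree* of a function is the least $j$ such that it is a sum of functions of at most $j$ arguments. Expanding $e_a=e_1+(e_a-e_1)$ shows that the degree is at most $j$ if and only if the function vanishes whenever $j+1$ of its arguments lie in $U$.

The next property restates the linear independence of the Bernstein polynomials.

*Property 1.* Split the variables into blocks, and let $f$ be invariant under permutations within each block. If $f$ has mean zero whenever the variables are independent and identically distributed within each block, then $f=0$.

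### 2.1 Cancelling Constraints

Put $\bar P(\mu)=P(\mu,\dots,\mu)$.

**Definition 3.** A function $P\in\Gamma$ is *cancellable* if $\sum_{P'\in\Gamma}\lambda_{P'}\bar P'$ is constant on $\Delta$ for some $\lambda\ge0$ with $\lambda_P>0$. Let $\Gamma_0$ be the set of these functions. We define $d(\Gamma)$ as their largest degree, or as $0$ if there is none.

Linear programming computes $\Gamma_0$. By adding solutions, we get one rational $\lambda$ whose support is exactly $\Gamma_0$.

Write $I=I_0+I_1$, where $I_0$ consists of the constraints from $\Gamma_0$, and let $W$ be the total weight of $I_1$. Fix $B>0$ that bounds $\max P-\min P$ on $\Gamma$, so that $\mathrm{diam}(I_1)\le BW$.

**Lemma 1.**

(a) *On at least $k$ variables, functions of $\Gamma_0$ may be given negative weights: up to a computable constant, the result is an instance of CSP($\Gamma$).*

(b) *For a constant $c>0$, a solution of value at least $\mathrm{wor}(I)+cW$ can be found in polynomial time. In particular, $W\le\mathrm{diam}(I)/c$.*

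*Proof.* (a) Sum $\sum_P\lambda_PP$ over all orderings of $k$ variables. This symmetric function has the same mean under all i.i.d. laws, so it is constant by Property 1. Hence the opposite of any of its terms is, up to a constant, the sum of the others.

(b) Let $\mathcal L$ be the span of the constants and of the $\bar P$ with $P\in\Gamma_0$. The convex hull of the other $\bar P$ does not meet $\mathcal L$. Otherwise, adding a large multiple of $\lambda$ to the resulting relation would make one of those functions cancellable.

Let $\Delta_k$ be the finite set of points of $\Delta$ with coordinates in $\frac1k\mathbb Z$. The oscillation on $\Delta_k$ is a norm on polynomial functions of degree at most $k$ on $\Delta$, modulo constants. By compactness, $\mu\mapsto v(I;\mu,\dots,\mu)$ therefore has oscillation at least $cW$ on $\Delta_k$. Take the best point of $\Delta_k$ and apply conditional expectations. □

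### 2.2 Seeking Random Relabellings That Lower the Degree

A stochastic $q\times q$ matrix $M$, with rows $M_1,\dots,M_q$, acts on a solution by redrawing each $x_j$ independently from $M_{x_j}$. For a distribution $\nu$ on such matrices, let
$$P^\nu(a_1,\dots,a_r)=\mathbb E_{M\sim\nu}\,P(M_{a_1},\dots,M_{a_r}).$$

**Definition 4.** The number $\delta(\Gamma)$ is the least $j\ge0$ for which some finitely supported rational $\nu$ satisfies $\nu(\mathrm{Id})>0$ and $\deg P^\nu\le j$ for all $P\in\Gamma_0$.

The condition $\nu(\mathrm{Id})>0$ is modelled on the identity row in the designs of [5]. The reduction of 3 CSP-2 in [5] corresponds to the uniform law on the two permutations of $[2]$.

Let $\mathcal F_j$ be the span of the functions $M\mapsto P(z_1M,\dots,z_rM)$, where $P\in\Gamma_0$, $z_s\in\mathbb R^q$, and at least $j$ of the $z_s$ lie in $U$. All $P^\nu$ with $P\in\Gamma_0$ have degree less than $j$ exactly when $\nu$ annihilates $\mathcal F_j$.

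**Lemma 2.**

(a) *For $j\ge1$, we have $\delta(\Gamma)\ge j$ if and only if $\mathcal F_j$ contains a nonzero function that is nonnegative on stochastic matrices.*

(b) *The number $\delta=\delta(\Gamma)$ is computable and even. If $\delta>0$, there is a nonzero function $\eta(\mu;u)\ge0$ on $\Delta\times U^{q-1}$, where $u=(u_2,\dots,u_q)$, of the following form. It is a combination, with real algebraic coefficients, of terms $P(z_1,\dots,z_r)$ with $P\in\Gamma_0$. In each term, exactly $\delta$ arguments are among $u_2,\dots,u_q$, and the others equal $\mu$.*

*Proof.* (a) Let $F\in\mathcal F_j$ be nonnegative with $F(M^\circ)>0$. Since $UM^\circ\subseteq U$, the function $M\mapsto F(M^\circ M)$ belongs to $\mathcal F_j$. It is nonnegative, and positive at $\mathrm{Id}$. So no $\nu$ with $\nu(\mathrm{Id})>0$ annihilates it.

Conversely, suppose that there is no such $F$. Let $\mathrm{ev}(M)$ list the values at $M$ of a rational basis of $\mathcal F_j$. By density, the vectors $\mathrm{ev}(M)$ with $M$ rational lie in no closed linear half-space, so they generate the whole space as a cone. Thus $-\mathrm{ev}(\mathrm{Id})$ is a nonnegative rational combination of finitely many of them. Normalizing this relation gives $\nu$.

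(b) The condition in (a) is a first-order statement about the reals. By Tarski's theorem it is decidable, and it has an algebraic witness when it holds.

Let $\delta>0$, and let $F\in\mathcal F_\delta$ be such a witness. Use the coordinates $\mu=M_1$ and $u_a=M_a-M_1$. Expand $F=\sum_{j\ge\delta}F_j$, where $F_j\in\mathcal F_j$ collects the terms with exactly $j$ arguments among the $u_a$. Take the least $j$ with $F_j\ne0$. For $\mu$ in the relative interior of $\Delta$ and any $u\in U^{q-1}$,
$$F_j(\mu;u)=\lim_{\tau\to0^+}\tau^{-j}F(\mu;\tau u)\ge0 .$$
By continuity, this holds for all $\mu\in\Delta$. Replacing $u$ by $-u$ shows that $j$ is even. Part (a) gives $j\le\delta$. Hence $j=\delta$, and we take $\eta=F_j$. □

### 2.3 The Reduction and the Protocols

**Proposition 1.** *CSP($\Gamma$) has a linear D-reduction to $\delta(\Gamma)$ CSP-2.*

*Proof.* We proceed in three steps, and write $\delta=\delta(\Gamma)$.

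*Discarding $I_1$.* If $x$ is $\rho$-approximate on $I_0$, then
$$v(I,x)-\mathrm{wor}(I)\ge\rho\,\mathrm{diam}(I_0)-BW\ge\rho\,\mathrm{diam}(I)-2BW.$$
So the better of $x$ and the solution of Lemma 1(b) is $\rho c/(c+2B)$-approximate on $I$.

*Lowering the degree.* Take $\nu$ as in Definition 4, and let $g(x)=\mathbb E_\nu\, v(I_0;M_{x_1},\dots,M_{x_n})$. This function has degree at most $\delta$, and
$$\min g\ge\mathrm{wor}(I_0),\qquad \max g\ge\mathrm{wor}(I_0)+\nu(\mathrm{Id})\,\mathrm{diam}(I_0).$$
By conditional expectations, a $\rho$-approximate solution for $g$ yields a $\rho\,\nu(\mathrm{Id})$-approximate solution for $I_0$.

*Passing to bits.* For $z\in\{0,1\}^{n\times q}$, define $g'(z)$ by substituting in $g$ the point $e_1+\frac1q\sum_az_{j,a}(e_a-e_1)\in\Delta$ for $x_j$. Then $g'$ is multilinear of degree at most $\delta$, and $\min g'\ge\min g$.

Let $x^*$ maximize $g$. Let $\psi(\tau)$ be the value of $g-\min g$ at the point $((1-\tau)e_1+\tau e_{x_j^*})_j$. For $\tau\in[0,1/q]$, this point comes from some $z\in[0,1]^{n\times q}$, so $0\le\psi(\tau)\le\max g'-\min g$. Chebyshev's extrapolation inequality gives
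$$\max g-\min g=\psi(1)\le(4q)^\delta(\max g'-\min g).$$
This step therefore has expansion $(4q)^{-\delta}$. □

**Proposition 2.** *For every $\rho<1$, CSP($\Gamma$) has a $\rho$-protocol of cost $O(n^{\max\{1,d(\Gamma)\}}\log n)$.*

*Proof.* Replace $I_1$ by $O(n)$ constraints sampled according to their weights, with equal weights of total $W$. Recall that $W=O(\mathrm{diam}(I))$. By Hoeffding's inequality and a union bound over $[q]^n$, with probability at least $2/3$ no value moves by more than $(1-\rho)\,\mathrm{diam}(I)/4$.

Expand the new objective in the basis of products of indicators $[x_j=a]$, $a\ne1$. There are $O(n^{d(\Gamma)}+n)$ nonzero coefficients. The nonconstant ones are iterated differences of the objective, hence are $O(\mathrm{diam}(I))$. Round them to $O(\log n)$ bits relative to the largest one, so that no value moves by more than a further $(1-\rho)\,\mathrm{diam}(I)/4$. Send them, and let the oracle return a maximizer. □

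Proposition 2 is the upper bound of Theorem 1. Combining Proposition 1 with Proposition 2 for $\delta$ CSP-2, or with [15] when $\delta\le2$, gives the upper bound of Theorem 2.

## 3 Lower Bounds for Numbers $e(\Gamma,\rho)$

We need two tools. The first is a version, for protocols, of the theorem of Drucker [8], which extends that of Fortnow and Santhanam [10]. The domination argument in its proof is Dell's [6].

**Lemma 3.** *Consider a promise problem that is NP-hard under many-one reductions, and a polynomially bounded $t=t(\ell)\to\infty$. Suppose that a randomized polynomial time algorithm takes any set of at most $t$ instances of length $\ell$ and sends $o(t)$ bits to an oracle. Suppose that for large $\ell$, with probability at least $0.99$, it rejects if all instances are negative, and accepts if one is positive and the others are negative. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

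*Proof.* A *transcript* $\omega$ lists the messages, the replies and the verdict. The messages determine the replies, so there are $2^{o(t)}$ transcripts.

For a set $E$ of $t-1$ negative instances, let $\pi_E$ be the law of $\omega$ on a uniformly random subset of $E$. Let $\pi_{E,G}$ be its law when an instance $G\notin E$ is added to that subset. Say that $E$ *dominates* $G$ if these laws are within statistical distance $0.01$.

Run the algorithm on a random subset of $t$ negative instances. The $t$ membership bits are independent, so their mutual informations with $\omega$ sum to $o(t)$. By Pinsker's inequality, one of the $t$ instances is dominated by the other $t-1$.

Double counting now shows that, among any $m\ge2t$ negative instances, some $E$ dominates at least $(m-t+1)/t\ge m/(2t)$. Hence a family of $O(t\ell)$ sets $E$ dominates all negative instances of length $\ell$, with fewer than $2t$ exceptions.

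Call a rejecting transcript $\omega$ *strong* for $(E,G)$ if $\pi_{E,G}(\omega)\ge\pi_E(\omega)/2$, and *weak* if $\pi_{E,G}(\omega)\ge\pi_E(\omega)/4$. Draw $\omega$ from $\pi_E$.

- If $E$ dominates $G$, then $\omega$ is strong with probability at least $0.97$.
- If $G$ is positive, then $\omega$ is weak with probability at most $0.04$.

By Hoeffding's inequality, we can fix $O(\ell)$ transcripts for each $E$ that work for all $G$: a majority are strong in the first case, and a minority are weak in the second.

Take as advice the exceptions, the sets $E$, these transcripts and their probabilities $\pi_E(\omega)$. The number $\pi_{E,G}(\omega)$ is the density of a set of random strings. Membership in this set is testable in polynomial time, by feeding the algorithm the replies recorded in $\omega$. The set lower bound protocol of Goldwasser and Sipser [11] therefore accepts strong transcripts and rejects those that are not weak, with arbitrarily small error.

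This gives an Arthur–Merlin proof, with advice, that $G$ is negative. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. □

The second tool is a form of Bernstein's inequality.

*Property 2.* Let the $X_j$ be independent, with $\sum_j\mathbb E|X_j|^m\le T(\sigma m/T)^m$ for all integers $m\ge2$. Then for all $\lambda>0$,
$$\Pr\Big[\,\big|\textstyle\sum_j(X_j-\mathbb EX_j)\big|>2e\sigma(\lambda+1)\Big]\le2e^{-\lambda T}.$$

*Proof.* For $\theta=\pm T/(2e\sigma)$, we have
$$\log\mathbb E\, e^{\theta\sum_j(X_j-\mathbb EX_j)}\le\sum_{m\ge2}\frac{|\theta|^m}{m!}\sum_j\mathbb E|X_j|^m\le T\sum_{m\ge2}2^{-m}\le T.$$
Apply Markov's inequality. □

Repeating a protocol and keeping the best solution makes its failure probability an arbitrarily small constant. We use this without further mention.

### 3.1 A Construction for Ratios Close to 1

We prove the lower bound of Theorem 1. Let $d=d(\Gamma)\ge2$.

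The objective will have about $n^{d-1}$ peaks. The location of each peak encodes a row of almost $n$ SAT instances. One verifier, shared by all rows, checks that the location encodes a row with a satisfiable instance. Having a prover supply a whole row is reminiscent of the indexing protocols of [4].

**Signed instances.** Take $P\in\Gamma_0$ of degree $d$. After reordering its arguments, the form $Q(u_1,\dots,u_d)=P(u_1,\dots,u_d,e_1,\dots,e_1)$ is nonzero on $U^d$. It does not change if the arguments $e_1$ are replaced by other values, since $P$ has degree $d$.

Let $V=\{e_a-e_b\mid a,b\in[q]\}$. A *signed instance* has variables of $d$ sorts, all ranging over $V$. Its objective is a rational combination of terms $Q(y_1,\dots,y_d)$, with $y_s$ of sort $s$. Write each variable as a difference of two variables over $[q]$, and add $k$ dummy variables. By Lemma 1(a), a signed instance then becomes an instance of CSP($\Gamma$).

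We first simulate bits, by a core argument of the kind used in [16]. Choose sets $V_1,\dots,V_d\subseteq V$ of least total size such that every signed instance has an optimal solution in which the variables of sort $s$ lie in $V_s$. An *automorphism* is a tuple of permutations of the $V_s$ that preserves $Q$. For each $s$ and each $u\in V_s$, introduce a variable $\gamma_s(u)$ of sort $s$, called an *anchor*.

**Lemma 4.** *Restrict the variables of sort $s$ to $V_s$.*

(a) *Some signed instance $\Theta$ on the anchors is maximized exactly when $\gamma$ is an automorphism.*

(b) *There are $a_s,b_s\in V_s$ with $Q(a_1-b_1,\dots,a_d-b_d)\neq0$, and signed instances $\theta_s(y)$ on the anchors and one variable $y$ of sort $s$. When $\gamma=\mathrm{id}$, the maximizers of $\theta_s$ are exactly $a_s$ and $b_s$.*

*Proof.* (a) Let $Q^\gamma$ be the array of the values $Q(\gamma_1(u_1),\dots,\gamma_d(u_d))$, $u_s\in V_s$. Suppose that $Q^{\mathrm{id}}$ is a convex combination of arrays $Q^\gamma$, with positive coefficients. Then each of these $\gamma$ maps optimal solutions to optimal solutions, so by minimality it consists of permutations.

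All the arrays in the combination thus have the same Euclidean norm as $Q^{\mathrm{id}}$. By strict convexity, they equal $Q^{\mathrm{id}}$. So $Q^{\mathrm{id}}$ is a vertex of the convex hull of all the $Q^\gamma$, and only automorphisms attain it. Let $\Theta$ be a rational linear form that exposes this vertex.

(b) For $u\in V_s$, let $f_s(u)$ list the values of $Q$ with $s$th argument $u$ and the other arguments in the sets $V_{s'}$. An objective depends affinely on $f_s(y)$ for each variable $y$ of sort $s$. By minimality, no $f_s(u)$ is a convex combination of the others. So these vectors are the distinct vertices of a polytope.

The instance $Q(y_1-y_1',\dots,y_d-y_d')$ has a positive optimum, attained in the sets $V_s$. Join $y_s$ to $y'_s$ along edges of the polytope and expand multilinearly. Some choice of edges $a_sb_s$ gives a nonzero term. Let $\theta_s$ be a rational linear form in $f_s(y)$ that exposes the edge $a_sb_s$. □

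Shift and scale $\Theta$ and $\theta_s$ so that, in the setting of Lemma 4, their maximum is $0$ and their other values are at most $-1$.

Call a variable $y$ of sort $s$ *Boolean* if it equals $a_s$ or $b_s$, and read it as the bit $+1$ or $-1$ accordingly. Put $\hat y=2y-\gamma_s(a_s)-\gamma_s(b_s)$. If $\gamma=\mathrm{id}$ and $y_1,\dots,y_d$ are Boolean, then $Q(\hat y_1,\dots,\hat y_d)$ is a fixed nonzero multiple of the product of their bits. The anchor $\gamma_s(a_s)$ supplies the constant bit $+1$. So we can express single bits, and products of a bit of sort 1 with a bit of sort 2.

**Encoding rows.** Let $R=\ell^{\,a}$, for a large constant $a$. Place at most $t=R^{d-1}\lfloor R/\ell\rfloor$ SAT instances of length $\ell$ into $R^{d-1}$ *rows* $w_j\in\{0,1\}^R$. Fill unused places with an unsatisfiable instance. Call $w\in\{0,1\}^R$ *positive* if one of its instances is satisfiable, and *negative* otherwise.

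Let $\varepsilon>0$ be a constant, to be fixed below. For a large enough constant $A$, a power of 2, there is a code $\mathrm{Enc}:\{0,1\}^R\to[A]^R$ whose distinct words agree in at most $\varepsilon R$ places, and whose encoding circuits have size $R^{1+o(1)}$. A Reed–Solomon code concatenated with a greedily built linear inner code will do.

Let $H_1,\dots,H_A\in\{\pm1\}^A$ be the rows of a Hadamard matrix. For $\xi\in\{\pm1\}^R$, put
$$c(w,\xi)=\big(\xi_iH_{\mathrm{Enc}(w)_i}\big)_{i\in[R]}\in\{\pm1\}^{RA}.$$
This word is *valid* if $w$ is positive.

**The peaks.** Take a vector $y^1$ of $RA$ variables of sort 1, and for each $s\ge2$ a vector $y^s$ of $R$ variables of sort $s$. For each row $j$, draw independent uniform $\xi_j^1,\dots,\xi_j^d\in\{\pm1\}^R$. Write $\langle\xi,y\rangle$ for the average of the $\xi_iy_i$.

Fix $u_2,\dots,u_d\in V$ with $Q(a_1-b_1,u_2,\dots,u_d)>0$, and scale $Q$ so that this number is 1. Define
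$$S=\sum_jX_j,\qquad X_j=Q\big(\langle c(w_j,\xi_j^1),\hat y^1\rangle,\langle\xi_j^2,y^2\rangle,\dots,\langle\xi_j^d,y^d\rangle\big).$$
Let $S^-$ be the part of this sum that comes from negative rows. Call an assignment *$\zeta$-valid* if $\gamma=\mathrm{id}$ and $y^1$ differs from the Boolean encoding of a valid word in at most $\zeta RA$ places.

**Lemma 5.** *The constants $\varepsilon$, $A$, $\zeta>0$ and $C_S\ge1$ can be chosen so that, with probability $1-o(1)$, we have $|S^-|\le C_S$ on all assignments with values in $V$, and $|S^-|\le1/4$ on all $\zeta$-valid ones.*

*Proof.* In this proof, $C$ denotes constants that depend only on $\Gamma$. Fix an assignment. The $X_j$ are independent and centred.

The first argument of $X_j$ is $\frac1R\sum_i\xi^1_{j,i}z_{j,i}$, where $z_{j,i}$ is the average of the $i$th block of $\hat y^1$ against $H_{\mathrm{Enc}(w_j)_i}$. Thus $|z_{j,i}|\le C$. Suppose that for each negative row $j$, at most $\alpha R$ of the $z_{j,i}$ are nonzero. The $d$ arguments of $X_j$ are independent, so Khintchine's inequality and the trivial bound give
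$$\mathbb E|X_j|^m\le(C\sqrt\alpha)^m\min\{1,m/R\}^{dm/2}.$$
For $m\ge2$, the last factor is at most $(m/R)^{m+d-2}$. Summing over at most $R^{d-1}$ negative rows, and using $m^{d-2}\le e^{(d-2)m}$, we get
$$\sum_j\mathbb E|X_j|^m\le R\,(C\sqrt\alpha\,m/R)^m .$$
So Property 2 applies with $T=R$ and $\sigma=C\sqrt\alpha$.

The variables of $S$ have at most $e^{CAR}$ assignments. Taking $\alpha=1$ and a union bound gives the first claim, with $C_S=O(A)$.

Next choose $\zeta\le\varepsilon/A$ so small that there are at most $2^R$ ways to alter at most $\zeta RA$ entries of $y^1$. There are at most $4^R$ valid words. So the variables of $S$ have at most $e^{CR}$ $\zeta$-valid assignments, with $C$ independent of $A$.

Consider such an assignment, close to $c(w,\xi)$ with $w$ positive. A negative row $w_j$ differs from $w$. By orthogonality, $z_{j,i}=0$ unless block $i$ was altered or $\mathrm{Enc}(w)_i=\mathrm{Enc}(w_j)_i$. We may thus take $\alpha=2\varepsilon$. A union bound gives $|S^-|\le C\sqrt\varepsilon$, which is at most $1/4$ for small $\varepsilon$. □

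**The verifier.** We use the PCPs of proximity of Ben-Sasson et al. [1], in the following form. For every $\zeta_0>0$ there are constants $r$ and $\zeta_1>0$ with this property. From a circuit of size $m$, one can compute in polynomial time $m^{1+o(1)}$ tests, each reading $r$ input or auxiliary bits. Every accepted input has an extension that passes all tests. If at most a fraction $\zeta_1$ of the tests fail, the input is within relative distance $\zeta_0$ of an accepted one.

Our circuit reads a word $c\in\{\pm1\}^{RA}$, a row $w$, the index of an instance in $w$, and a truth assignment. It checks that $c=c(w,\xi)$ for some $\xi$, and that the assignment satisfies the instance. For large $a$, it has size $R^{1+o(1)}$ and at most $2RA$ inputs. We take $\zeta_0=\zeta/4$.

Represent the input and auxiliary bits by variables of sort 1, using $y^1$ for $c$. For each test, reading bits $z\in\{\pm1\}^r$, and each pattern $z^*$ that it accepts, add a new bit $z'$ of sort 2 and the term
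$$\tfrac12(1+z')(z^*\cdot z-r+1).$$
The maximum of this term over $z'$ is the indicator of $z=z^*$. Let $\Psi$ be the sum of these terms divided by the number of tests, written as a signed instance. If $\gamma=\mathrm{id}$ and all its variables are Boolean, $\Psi$ is at most the fraction of tests passed, with equality for the best $z'$.

For each variable $y$ of the verifier, let $\omega_y$ be the fraction of tests that involve it, plus $1/(RA)$ if it is an entry of $y^1$. These weights sum to $O(1)$. The final objective is
$$F=C_2\Theta+C_1\sum_y\omega_y\,\theta_{\mathrm{sort}(y)}(y)+\Psi+\tau S,$$
where $\tau>0$ is a rational constant with $\tau C_S\le\min\{\zeta_1,\zeta/2\}$. The constants $C_1$ and then $C_2$ are chosen large. This instance has $n=R^{1+o(1)}$ variables.

*Proof of Theorem 1.* Assume that the conclusion of Lemma 5 holds and that at most one row is positive. Each $X_j$ is bounded, so the diameter of $F$ is at most a constant $C_3$.

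Suppose that row $j$ is positive. Take $\gamma=\mathrm{id}$, encode $c(w_j,\xi_j^1)$ in $y^1$, and extend it so that $\Psi=1$. Put $y^s_i=\xi^s_{j,i}u_s$ for $s\ge2$. Then $X_j=1$ and $|S^-|\le1/4$, so
$$\max F\ge1+3\tau/4.\tag{1}$$

Suppose now that all rows are negative. We claim that
$$\max F\le1+\tau/4.\tag{2}$$
Otherwise, take an optimal solution in the sets $V_s$. As $C_2$ is large, $\gamma$ is an automorphism. Applying its inverse to all variables preserves $F$, so we may assume $\gamma=\mathrm{id}$.

Let $\beta$ be the total weight $\omega_y$ of the non-Boolean variables of the verifier. Give them arbitrary bits, and let $\beta'$ be the fraction of tests that then fail. We have $\Psi\le1-\beta'+O(\beta)$. As $C_1$ is large,
$$F\le1-\beta'-\beta+\tau S .$$
Since $F>1$, we get $\beta+\beta'\le\tau C_S$. Thus $\beta'\le\zeta_1$, and the bits of $y^1$ are within relative distance $\zeta/2$ of a valid word. As $\beta\le\zeta/2$, the solution is $\zeta$-valid. Then $S\le1/4$ and $F\le1+\tau/4$, a contradiction. This proves (2).

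Choose $\rho_1<1$ with $(1-\rho_1)C_3<\tau/2$. By (1) and (2), the value of a $\rho_1$-approximate solution tells the two cases apart. A $\rho_1$-protocol of cost $O(n^{d-\epsilon})$ sends $R^{d-\epsilon+o(1)}$ bits. This is $o(t)$ once $a\epsilon>1$, and Lemma 3 concludes. □

### 3.2 A Construction for Arbitrarily Small Ratios

We prove the lower bound of Theorem 2. Let $\delta=\delta(\Gamma)\ge4$ and $\rho>0$.

A positive instance must now raise the optimum by a large factor while the worst value stays bounded. The nonnegative function $\eta$ of Lemma 2 makes this possible.

**From polynomials to instances.** A *$\Gamma$-polynomial* on $\Delta^{n'}$ is a linear combination of terms $P(\mu_{i_1},\dots,\mu_{i_r})$ with $P\in\Gamma_0$, where indices may repeat. Let $\|\cdot\|$ be the supremum norm. If $x$ consists of $n'$ blocks of $N$ variables, let $\bar x\in\Delta^{n'}$ list their empirical distributions.

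**Lemma 6.** *There is $\kappa=\kappa(k)$ with the following property, for each fixed $N\ge\max\{k,2\kappa\}$. Every $\Gamma$-polynomial $F$ satisfies $\|F\|\le2\max_x|F(\bar x)|$. If $F$ is rational, one can build in polynomial time an instance of CSP($\Gamma$) on $n'N$ variables whose objective $f$, up to a known constant, satisfies*
$$\max f\ge\max F,\qquad |f(x)-F(\bar x)|\le2\kappa\|F\|/N\quad\text{for all }x.$$

*Proof.* For a polynomial $G$ of degree at most $k$, let $B_NG(\mu_1,\dots,\mu_{n'})=\mathbb E\,G(\bar x)$, where the variables are independent and those of block $i$ have law $\mu_i$.

Expand the averages in a monomial, and group the index tuples by their pattern of equalities. This shows that $B_NG$ has degree at most $k$. It also shows that $B_NG$ is a polynomial of degree at most $k$ in $1/N$, equal to $G$ at $1/N=0$. This polynomial is bounded by $\|G\|$ at $N=1,\dots,k+1$. Lagrange interpolation therefore gives
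$$\|B_NG-G\|\le\kappa\|G\|/N,$$
with $\kappa$ depending only on $k$.

For $N\ge2\kappa$, this yields $\|F\|\le2\|B_NF\|\le2\max_x|F(\bar x)|$. It also shows that $B_N$ is invertible, with $\|B_N^{-1}F-F\|\le2\kappa\|F\|/N$.

Replace each term $P(\mu_{i_1},\dots,\mu_{i_r})$ by the average of $P$ over all tuples of distinct variables taken from the blocks $i_1,\dots,i_r$. By Lemma 1(a), the result $f$ is an instance. Its mean under the above product law is $F(\mu_1,\dots,\mu_{n'})$, so $\max f\ge\max F$. By Property 1, $f(x)=(B_N^{-1}F)(\bar x)$. □

**A hard sum of powers.** There are rational constants $\beta<\alpha$ for which the following problem is NP-hard [2]. Given a cubic graph, decide whether some cut contains at least a fraction $\alpha$ of the edges (*positive*), or every cut contains at most a fraction $\beta$ (*negative*). We encode graphs by adjacency matrices, so that the length determines the number of vertices.

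The next lemma follows the method of Bhaskara and Vijayaraghavan for matrix norms [3].

**Lemma 7.** *Fix $\Lambda>0$. From a cubic graph $G$ one can compute in polynomial time a rational form*
$$\varphi_G(y)=\sum_r\lambda_r\Big(\sum_{i=1}^La_{ri}y_i\Big)^\delta,\qquad\lambda_r\ge0,$$
*where $L$ is a fixed positive power of the number of vertices, such that:*

1. *$\varphi_G(y)\le O(1)\cdot\mathrm{avg}_i\,y_i^\delta$ on $\mathbb R^L$;*
2. *if $G$ is negative, then $\varphi_G(y)\le\mathrm{avg}_i\,y_i^\delta$ on $\mathbb R^L$;*
3. *if $G$ is positive, then $\varphi_G(y)\ge\Lambda$ for some $y\in\{\pm1\}^L$.*

*Proof.* Let $\psi(a,b)=(\frac{a+b}2)^\delta+(\frac{a-b}2)^\delta$. Since $\delta\ge4$ is even, the binomial formula shows that $(a^\delta+b^\delta)/2-\psi(a,b)$ is nonnegative, and vanishes only when $|a|=|b|$. Put $\varepsilon=(\alpha-\beta)/4$. By homogeneity and compactness, there is an integer $C$ with
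$$|a^\delta-b^\delta|\le(\varepsilon+C)(a^\delta+b^\delta)/2-C\psi(a,b).\tag{3}$$
Define
$$\varphi_0(y)=\mathrm{avg}_{ij\in E(G)}\Big(\frac{y_i-y_j}2\Big)^\delta+2C\,\mathrm{avg}_{i,j}\,\psi(y_i,y_j),$$
where the second average is over all ordered pairs of vertices. On a sign vector, $\varphi_0$ equals $2C$ plus the fraction of edges cut.

Now let $\mathrm{avg}_i\,y_i^\delta=1$. Distinguishing on the sign of $ab$ gives
$$\Big(\frac{a-b}2\Big)^\delta\le[ab<0]+|a^\delta-1|+|b^\delta-1|.$$
By (3), we also have
$$\mathrm{avg}_i|y_i^\delta-1|\le\mathrm{avg}_{i,j}|y_i^\delta-y_j^\delta|\le\varepsilon+C-C\,\mathrm{avg}_{i,j}\,\psi(y_i,y_j).$$
Since $G$ is regular, $\varphi_0(y)$ is at most $2C+2\varepsilon$ plus the largest fraction of edges in a cut.

So $\varphi_0/(2C+2\varepsilon+\beta)$ has the three properties, with a constant larger than 1 in place of $\Lambda$. Take a large constant tensor power, in which the weights $\lambda_r$ are multiplied and the vectors $(a_{ri})_i$ are tensored. The upper bounds multiply, as one sees by applying them to one factor at a time. The lower bound multiplies on the tensor power of the sign vector. □

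**Superposing the instances.** Let $K=(\Delta-\Delta)^{q-1}$. This is a symmetric convex neighbourhood of $0$ in $U^{q-1}$, and its points have coordinates in $[-1,1]$. By homogeneity, we can scale $\eta$ so that
$$0\le\eta(\mu;u)\le\mathrm{avg}_c\,u_c^\delta,$$
where $c$ runs over the $q(q-1)$ real coordinates of $u$. Fix $(\mu^\circ,u^\circ)\in\Delta\times K$ with $\eta^\circ=\eta(\mu^\circ;u^\circ)>0$.

For $Y\in K^L$, define
$$\Phi_G(\mu;Y)=\sum_r\lambda_r\,\eta\Big(\mu;\sum_ia_{ri}Y_i\Big).$$
Then $0\le\Phi_G(\mu;Y)\le\mathrm{avg}_c\,\varphi_G(Y_{1,c},\dots,Y_{L,c})$.

Let $R=L^a$ for a large constant $a\ge2$, and put $T=LR$ and $t=R^{\delta-1}/L^\delta$. Take variables $\mu\in\Delta$ and $Z_{i,j}\in K$, for $i\in[L]$ and $j\in[R]$. Each $Z_{i,j}$ is written as $q-1$ differences of variables in $\Delta$.

Given at most $t$ graphs of the same size, draw independent uniform signs $\xi^G_{i,j}$ for each graph $G$. Set
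$$Y^G_i=\frac1R\sum_j\xi^G_{i,j}Z_{i,j},\qquad X_G=\Phi_G(\mu;Y^G),\qquad F=\sum_G\big(X_G-\mathbb E_\xi X_G\big).$$
By multilinearity, $F$ is a $\Gamma$-polynomial in $O(T)$ points of $\Delta$. It is computable in polynomial time as a combination, with fixed algebraic coefficients, of rational $\Gamma$-polynomials. Let $F^-$ be its part that comes from negative graphs.

**Lemma 8.** *There is a constant $b_0$, depending on $\Gamma$ but not on $\Lambda$ or $a$, such that $\|F^-\|\le b_0$ with probability $1-o(1)$.*

*Proof.* Fix $\mu$, $Z$ and a negative graph $G$. Then $0\le X_G\le\mathrm{avg}_{i,c}(Y^G_{i,c})^\delta$. We bound the moments of $X_G$ in two ranges.

Let $2\le m<L$. Khintchine's inequality gives
$$\mathbb EX_G^m\le(\delta m/R)^{\delta m/2}\le(\delta^{\delta/2}m/T)^m\,\big(L^{\delta/2}R^{1-\delta/2}\big)^m.$$
The last parenthesis is at most 1, and its square is $R/t$. Hence $t\,\mathbb EX_G^m\le T(\delta^{\delta/2}m/T)^m$.

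Let $m\ge L$. As $|Y^G_{i,c}|\le1$, we have $X_G\le\mathrm{avg}_c\,S_c$, where $S_c=\mathrm{avg}_i(Y^G_{i,c})^2$. For fixed $c$, the $Y^G_{i,c}$ are independent and subgaussian, with $\mathbb E\exp(R(Y^G_{i,c})^2/4)\le\sqrt2$. So $\mathbb E\exp(TS_c/4)\le2^{L/2}$, and
$$\mathbb EX_G^m\le2^{L/2}(4m/T)^m.$$
For large $L$ we have $t\le2^{L/2}$. Hence $t\,\mathbb EX_G^m\le(8m/T)^m$.

Property 2 thus applies with $\sigma=\delta^{\delta/2}\ge8$. Use the least block size allowed in Lemma 6. There are then $e^{O(T)}$ points $\bar x$, with a constant that depends only on $\Gamma$. A union bound over these points and the first claim of Lemma 6 conclude. □

*Proof of Theorem 2.* Round the fixed algebraic coefficients to rationals, with polynomially many bits, so that $F$ moves by at most 1 in norm. Assume $\|F^-\|\le b_0$ before rounding, and put $b=b_0+2$.

If all graphs are negative, then $\|F\|\le b$.

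Suppose that exactly one graph $G$ is positive. We have $X_G\ge0$. By Lemma 7(1), $\mathbb E_\xi X_G=O(1/R)\le1$ for large $R$. So $\min F\ge-b$.

Take the sign vector $y$ of Lemma 7(3), and set $\mu=\mu^\circ$ and $Z_{i,j}=\xi^G_{i,j}y_iu^\circ$. Then $Y_i^G=y_iu^\circ$ and $X_G=\eta^\circ\varphi_G(y)$. So $\max F\ge\eta^\circ\Lambda-b$. Since $b$ does not depend on $\Lambda$, we can choose $\Lambda$ so that $\max F\ge12b/\rho$. In this case $\|F\|=\max F$.

Apply Lemma 6 with a constant $N\ge\max\{k,4\kappa/\rho\}$. If all graphs are negative, then $f\le3b/2$ everywhere. If exactly one is positive, every $\rho$-approximate solution has value at least
$$\rho\max F-(1-\rho)\Big(b+\frac\rho2\max F\Big)\ge\frac\rho2\max F-b\ge5b.$$
So a $\rho$-protocol tells the two cases apart.

The instance has $n=O(LR)$ variables. A cost of $O(n^{\delta-1-\epsilon})$ is $o(t)$ once $a\epsilon>2\delta$, and Lemma 3 concludes. □

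### 3.3 Deduced Reducibility Results

We first justify Table 1. For Max Cut, $\bar P$ is not constant, so $\Gamma_0$ is empty. In the other rows, the functions of each arity sum to a constant. Thus $\Gamma_0=\Gamma$ and $d=k$.

For $k$ CSP-$q$ and Max E$k$-Sat, the language spans all functions of arity $k$. So $\mathcal F_j$ contains $(M_{21}-M_{11})^j$ for every $j\le k$. Lemma 2 gives $\delta=2\lfloor k/2\rfloor$.

For the equations, put $\zeta_{a,\chi}=\sum_bM_{ab}\chi(b)$, where $\chi$ is a nontrivial character of $\mathbb Z_q$. These quantities vanish at the uniform matrix, which is interior to the set of stochastic matrices. Every element of $\mathcal F_1$ is a combination of products of $k$ of them with a common $\chi$. There are three cases.

- If $k$ is odd, the reflection through the uniform matrix changes the sign of every element. So $\delta=0$.
- If $q$ is odd, choose one character in each conjugate pair. The corresponding $\zeta_{a,\chi}$ are free complex coordinates near the uniform matrix. Multiplying them by $e^{i\pi/k}$ changes the sign of every element. So $\delta=0$.
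- If $k$ and $q$ are even, the character $\chi$ of order 2 gives the nonnegative element $(\zeta_{2,\chi}-\zeta_{1,\chi})^k$ of $\mathcal F_k$. So $\delta=k$.

*Proof of Corollary 1.* Let $\delta=\delta(\Gamma)$. If $\delta\le h$, apply Proposition 1. Any surjection from $[p]$ onto $[2]$ then turns the resulting instance into an instance of $h$ CSP-$p$.

If $\delta>h$, then $\delta\ge4$ and $2\lfloor h/2\rfloor\le\delta-2$. By Propositions 1 and 2, $h$ CSP-$p$ has a protocol with a constant ratio and cost $O(n^{\delta-2}\log n)$. A linear D-reduction would give such a protocol for CSP($\Gamma$). This contradicts Theorem 2. □

Theorem 1 also shows that some loss is unavoidable when one unit of arity is removed, as in the reduction of 3 CSP-2 to 2 CSP-2 in [5].

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For $k\ge3$ and $q\ge2$, there is $\gamma<1$ such that no linear D-reduction from $k$ CSP-$q$ to any $(k-1)$ CSP-$p$ has expansion $\gamma$.*

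*Proof.* Take $\rho_1$ from Theorem 1 for $k$ CSP-$q$, and let $\rho_1<\gamma<1$. Answer the calls of the reduction by Proposition 2, with ratio $\rho_1/\gamma$. This gives a $\rho_1$-protocol of cost $O(n^{k-1}\log n)$, whereas the exponent is $k$. □

## 4 Concluding Remarks

For small ratios and $\delta\ge4$, we have located the exponent only within $[\delta-1,\delta]$. The construction of Section 3.1 gains its extra factor $n$ by adding two separate objectives. Its gap is only a small fraction of the diameter, so it does not settle this case. We also do not know how $e(\Gamma,\rho)$ varies between the two regimes. The variation can be large. The equations $x_1+\dots+x_k\equiv b \pmod 3$, with $k\ge2$, need no oracle at some constant ratio. At a larger constant ratio they have exponent $k$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

Corollary 1 concerns reductions with linearly many variables. It leaves open whether 6 CSP-2 reduces to 4 CSP-2 with a constant expansion, uniformly in the ratio, when the number of variables may grow polynomially.
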